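# Relational Calculus without a Null Element: Queries with a Tight Trade-off between Size and Quantifier Rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** Franconi and Tessaris extended Codd's theorem to SQL null values, using a calculus whose variables never range over the null value. Their translation from algebra to calculus is exponential. We determine how far it can be improved on an explicit family of algebra expressions $W_n$ of size $O(n)$ over a fixed schema. If variables may range over the null value, $W_n$ has a formula of size $O(n)$ and quantifier rank $5n$. In the domain independent calculus without a null element, with equality as the only built-in predicate, no formula has rank below $5n$. For $q\ge 5n$, the smallest formula of rank at most $q$ has size $\Theta(n+\gamma^{6n-q})$, where $\gamma$ is the golden ratio. The lower bound holds on finite instances with one nullable column, for any number of variables and constants.

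## 1. SQL Null Values and the Cost of Removing Them

This paper asks what it costs to treat the SQL null value as a marker for a missing value, rather than as an element of the domain. Franconi and Tessaris (2022) showed that it costs no expressive power. Their algebra with null values $\mathcal{RA}^{\mathsf N}$ is equivalent to the domain independent fragment of a calculus $\mathcal{FOL}^{\varepsilon}$, in which the null value $\mathsf N$ may be written in an atom but is never the value of a quantified variable. However, their translation of a projection has one disjunct for each set of discarded columns that could be null. Nested projections therefore produce exponentially large formulae.

To see the alternatives, consider a non-empty table `course(name)` and a table `exam(student, tutor, name)`, where only `tutor` may be null. The following query returns the students who passed all courses with the same tutor:

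```sql
SELECT DISTINCT v.student FROM
  (SELECT student, tutor FROM exam
   EXCEPT
   SELECT m.student, m.tutor FROM
     (SELECT student, tutor, course.name FROM exam, course
      EXCEPT SELECT * FROM exam) AS m) AS v;
```

Since `EXCEPT` matches null values with each other, a student who passed all courses without a tutor is returned too. Let $\psi(x)$ be $\forall y.\ \mathtt{course}(y)\to\mathtt{exam}(s,x,y)$. If $x$ could be null, the query would be $\exists x.\,\psi(x)$. There are three obvious ways to avoid this.

a) We can *split* the quantifier, writing $(\exists x.\,\psi(x))\lor\psi(\mathsf N)$. The nesting depth of quantifiers, or *rank*, is unchanged, but $\psi$ is duplicated.

b) We can quantify a *flag* which says whether $x$ should be read as null. Nothing is duplicated outside the atoms, but the rank grows by one. This device is standard; see, e.g., the encoding of option types by Cheney and Ricciotti (2021).

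c) We can let an ordinary value act as a *sentinel* for the null value. This is free, but wrong when the sentinel is the name of a tutor.

Rank is worth saving, since it gives the exponent of nested-loop evaluation. One may thus hope to repair (c). A formula could quantify a few sentinels once and for all, choose among them according to the data, or reuse the values of outer variables. Our main result is that, on an explicit family of queries, no method improves by more than a constant factor on the best combination of (a) and (b). Rank $5n$ requires size $\Theta(\gamma^n)$, where $\gamma=(1+\sqrt5)/2$. Each further unit of rank saves a factor $\gamma$, until the size becomes linear.

Earlier work on simplifying SQL null values is mostly positive. Console et al. (2022) and Libkin and Peterfreund (2023) eliminate the third truth value, while keeping the null value in the domain. Wang (2023) and Aref et al. (2026) remove null values by decomposing tables with the help of new row identifiers. In finite model theory, Fagin et al. (2022) separate rank from number of quantifiers, while Grohe and Schweikardt (2005) and Vinall-Smeeth (2024) prove exponential size gaps when the number of variables is bounded. We leave the number of variables free, and our gap is caused by the absence of a single element from the domain. We know of no earlier trade-off of this kind.

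Section 2 defines the queries and Section 3 builds the hard instances. Section 4 measures how much of an instance a formula can see. Section 5 contains the central argument, which shows that there is no room for a sentinel. Section 6 derives the trade-off, and Section 7 discusses its scope.

## 2. The Queries and Their Translations

The algebra $\mathcal{RA}^{\mathsf N}$ has the usual positional operators and the singleton $\langle\mathsf N\rangle$. It treats $\mathsf N$ like any other value, except that an equality in a selection fails on it. The calculus $\mathcal{FOL}^{\varepsilon}$ is first-order logic with equality and constants, where $\mathsf N$ may be an argument of a relational atom and then matches a missing component. Constants denote themselves. The *size* of an expression or formula is the number of nodes in its syntax tree, the connectives being $\neg,\land,\lor$.

We use the schema $\{D/1,\ P/1,\ E/7\}$ and the constants $\mathtt 0,\mathtt 1,\dots,\mathtt n$.

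**Definition 1 (The queries).** Let $D^\circ=\sigma_{1=1}D$ be the non-null part of $D$, and let $X=(D^\circ)^3\times(D^\circ\cup\langle\mathsf N\rangle)$. Put $W_0=\sigma_{1=1}P$ and, for $1\le i\le n$,

$$
\begin{aligned}
S_i&=\pi_{2,\dots,6}\,\sigma_{1=\mathtt i}\,\sigma_{7=8}\,(E\times W_{i-1}),\\
R_i&=X-\pi_{1,\dots,4}\big((X\times D^\circ)-S_i\big),\\
W_i&=D^\circ-\pi_1\big((D^\circ)^3-\pi_{1,2,3}R_i\big).
\end{aligned}
$$

The expression $W_n$ has size $O(n)$. A value $e\in D^\circ$ belongs to $W_i$ exactly when

$$
\forall a,b\in D^\circ\ \ \exists x\in D^\circ\cup\{\mathsf N\}\ \ \forall y\in D^\circ\ \ \exists c\in W_{i-1}.\ \ E(\mathtt i,e,a,b,x,y,c).\tag{1}
$$

With a null element in the domain, (1) gives a formula of size $O(n)$ and rank $5n$.

**Definition 2 (Translation).** A *translation* of $W_n$ is a closed $\mathcal{FOL}^{\varepsilon}$ formula which holds in a finite instance exactly when $\langle\mathtt 0\rangle$ is in the answer to $W_n$. Quantifiers range over the non-null values of the instance and the constants of the formula.

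For domain independent formulae, including safe-range ones, this choice of range is immaterial (Abiteboul et al., 1995). The *decomposed* calculus of Franconi and Tessaris differs from $\mathcal{FOL}^{\varepsilon}$ by an atom-by-atom rewriting, so our bounds apply to it as well.

## 3. Database Instances with Hidden Labels

The domain of our instance is a finite vector space. Its tables are generated from labels which formulae cannot mention.

Fix $n,p\ge1$, where $p$ will bound the number of variables, and put $m=p+10$. Take finite fields $F_0\subset F_1\subset\dots\subset F_{5n}=F$, each of degree $m$ over the previous one. Let $H$ be an $F$-space of dimension $|F|^{5m}$. When discussing a *level* $i\in\{1,\dots,n\}$, we write

$$s=5(i-1),\qquad (K,J,L,M,G)=(F_{s+1},\dots,F_{s+5}),$$

and we fix $\nu\in M$ such that $1,\nu,\nu^2$ are linearly independent over $L$. We omit the index $i$ when it is clear.

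The tuples of interest are *triples* $t=(e,a,b)$, *quadruples* $u=(t,x)$, *quintuples* $(u,y)$ and *sextuples* $(u,y,c)$. Their entries are vectors, except that $x$ may be $\mathsf N$. A tuple is *inside* a set if all its non-null entries belong to it. Maps between subspaces act on tuples entry by entry, fixing $\mathsf N$.

**Definition 3 (Labelling).** A *labelling* of an $F$-space consists of a set of *0-winning* elements and, for each level, the following data:

- two $K$-linear maps $\ell,\ell'$ into $H$, with the convention $\ell'(\mathsf N)=0$;
- for each element $e$, a label $\mu(e)\in\{*\}\cup(G\setminus M)$;
- for each triple $t$, a label $\pi(t)\in\{*,\mathsf N\}\cup L^2$ and a set $A(t)\subseteq H$ with $|A(t)|\,|K|<|H|$;
- for each quadruple $u$, a label $\eta(u)\in\{*\}\cup H$, called its *key* when it is not $*$;
- a bit for each quadruple, quintuple and sextuple.

**Definition 4 (Derived notions).** At level $i$:

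1. An element $e$ is *$i$-winning* if $\mu(e)=*$.
2. A triple $(e,a,b)$ is *dead* if $\mu(e)\ne*$, $a=\mu(e)e$ and $b=\nu e+\nu^2a$. Otherwise it is *alive*.
3. The *option* of $t=(e,a,b)$ is $\mathsf N$ if $\pi(t)=\mathsf N$, and $\alpha a+\beta b$ if $\pi(t)=(\alpha,\beta)$. It has no option if $\pi(t)=*$.
4. A quadruple $(t,x)$ is *good* if $t$ is alive and either $x$ is the option of $t$, or $\pi(t)=*$ and the bit of $(t,x)$ is 1.
5. A quintuple $(u,y)$ with $u=(t,x)$ is *admissible* if $u$ is not good, $\eta(u)\in\{*,\ell(y)\}$, and $\ell'(y)\notin A(t)+K\ell'(x)$. The last condition is vacuous when $A(t)=\emptyset$.
6. An admissible quintuple $(u,y)$ with bit 1 is *blocked*, and $y$ is then a *refuter* of $u$.
7. A sextuple $(u,y,c)$ with bit 1 belongs to $E_i$, unless $(u,y)$ is blocked and $c$ is $(i-1)$-winning. No other sextuple belongs to $E_i$.

Options will allow any candidate sentinel to be the only witness for $x$ in (1). Keys will stop one quantifier from refuting two values of $x$ at once. The sets $A(t)$ will rule out values of $x$ which can be refuted without using a quantifier, and which could therefore serve as sentinels.

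The next lemma adapts the probabilistic argument for extension axioms (Fagin, 1976).

**Lemma 1 (Planting).** *There is a finite labelled $F$-space $\Delta$ with the following property. For every $F$-subspace $B$ of dimension at most $m$, every labelling of $B\oplus F$ which extends that of $B$ embeds in $\Delta$ by a label-preserving $F$-linear injection fixing $B$.*

*Proof.* Let $\Delta=\Delta_0\oplus\Delta_1$, with $\dim\Delta_1=d$. For each choice $\lambda$ of the $2n$ linear maps on the one-dimensional space $F$, give $\Delta_0$ a basis vector $b_\lambda$ whose line carries these maps. Let all the maps vanish on $\Delta_1$. Choose the other labels uniformly and independently.

Fix $B$ and a labelling of $B\oplus F$, with linear maps $\lambda$ on the second summand. There are at least $|F|^{d-m-1}$ vectors $v\in\Delta_1$ which are pairwise linearly independent modulo $B+\Delta_0$. The spaces $B+F(b_\lambda+v)$ carry the required linear maps and intersect pairwise in $B$. They therefore receive the required labels independently, each with probability at least some $\epsilon>0$ not depending on $d$.

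The failure probability is thus doubly exponentially small in $d$. There are only $O(|F|^{dm})$ choices of $B$ and of the labelling, so a union bound succeeds for large $d$. ∎

We can thus adjoin vectors to $B$, choose all *new* labels (those of tuples not inside $B$), and regard the result as a subspace of $\Delta$. We call this *planting over $B$*. Every subspace used in a planting below spans at most $m$ dimensions over $F$.

Our instance has $D=\Delta$ and the 0-winning elements as $P$. The table $E$ contains $(\mathtt i,u,y,c)$ for each $(u,y,c)\in E_i$. The constants may be identified with any distinct elements of $\Delta$. Null values occur only in the fifth column of $E$.

**Lemma 2.** *In this instance, $W_i$ is the set of $i$-winning elements.*

*Proof.* We use induction on $i$. A quintuple is $E_i$-related to an $(i-1)$-winning element exactly when it is not blocked. A quadruple has a refuter exactly when it is not good. A triple extends to a good quadruple exactly when it is alive. In each case, a witness not supplied by Definition 4 can be planted. So (1) says that no triple beginning with $e$ is dead, that is, $\mu(e)=*$. ∎

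## 4. Stages of Formulae

In this section and the next, formulae are evaluated in $\Delta$. They use equality, $P$ and $E_1,\dots,E_n$, with $\mathsf N$ allowed as the fourth argument of $E_i$. They have no constants and at most $p$ variables, and bound variables are renamed apart.

**Definition 5 (Stage).** For $0\le r\le5n$, an *$r$-isomorphism* is an $F_r$-linear bijection between $F_r$-subspaces of $\Delta$ which preserves, in both directions, $P$, all the $E_j$, and the following data at each level:

| if | it preserves |
|---|---|
| $r\ge s+1$ | being blocked |
| $r\ge s+2$ | $\ell,\ \ell',\ A,\ \eta$ and being good |
| $r\ge s+3$ | $\pi$ and being dead |
| $r\ge s+5$ | $\mu$ |

A formula *has stage $r$* if its truth value is unchanged whenever an $r$-isomorphism is applied to the values of its free variables.

Atoms have stage 0, stage $r$ implies all higher stages, and Boolean connectives preserve stages. Quantifiers are handled by back-and-forth arguments, as in the study of prefix hierarchies (Chandra and Harel, 1982; Rosen, 2005). Fix a level $i$.

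**Lemma 3 (Copying).** *Let $f:U\to U'$ be an $(s+1)$-isomorphism, $V\supseteq U$ an $F_s$-subspace, and $B\supseteq U'$ an $F$-subspace. Let $g:V\to B\oplus F^k$ be an $F_s$-linear injection extending $f$, with $g^{-1}(B)=U$.*

*Choose at level $i$ any extensions of $\ell,\ell'$ and any labels for the new elements, triples and quadruples, such that no element of $g(V\setminus U)$ is $i$-winning. Then the other labels can be chosen so that, after planting:*

1. *$g$ is an $s$-isomorphism;*
2. *$g$ is an $(s+1)$-isomorphism, provided that it is $K$-linear on a $K$-space $V$ and maps blocked quintuples to admissible ones.*

*Proof.* At the levels below $i$, including 0, transport all labels along $g$. This is consistent because $g^{-1}(B)=U$. It preserves all derived notions, because their scalars lie in $F_s$.

At level $i$, give bit 1 to exactly those new quintuples which are images of blocked ones. At each level $j>i$, give all new quintuples bit 0 and make no new element $j$-winning. At each level $j\ge i$, give bit 1 to exactly those new sextuples which are images of members of $E_j$.

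It remains to check that these images belong to $E_j$. For $j=i$, this holds because unblocked quintuples have unblocked images and being $(i-1)$-winning is preserved. For $j>i$, either the quintuple is new, hence unblocked, or the last entry is new, hence not $(j-1)$-winning. This proves item 1. Item 2 follows from the choice of the quintuple bits. ∎

Unless stated otherwise, $B$ is the $F$-span of $U'$, and $g$ sends a basis of $V$ modulo $U$, over the field in use, to the standard basis of $F^k$. Two choices of labels will recur.

- The *default* choice gives new elements any $\mu\ne*$, new triples $\pi=*$ and $A=\emptyset$, and new quadruples $\eta=*$ and bit 0. No new quadruple is then good, since the option of a triple inside $B$ lies in $B\cup\{\mathsf N\}$.
- The *faithful* choice applies when $g$ is $K$-linear and $f$ preserves $\ell,\ell'$. It modifies the default by transporting $\ell,\ell',A,\eta$ along $g$, and by giving a new quadruple $g(u)$ bit 1 when $u$ is good. A new quadruple $g(u)$ is then good only if $u$ is.

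We also note that

$$\text{if } g(V)\subseteq B\oplus L^k,\text{ every new triple inside } g(V)\text{ is alive.}\tag{2}$$

Indeed, a dead triple beginning in $B$ is inside $B$. If instead $e\in g(V)$ is new, then $\mu(e)e$ has a coordinate outside $L$.

**Lemma 4 (Dead triples).**

1. *The entries of a dead triple $(e,a,b)$ with $e\neq 0$ lie in $Ge$ and are independent over $L$.*
2. *If $U$ is an $M$-subspace, every dead triple inside $U+Lv$ is inside $U$.*
3. *An $(s+3)$-isomorphism on $U$ extends to an $(s+3)$-isomorphism on any $L$-space $V=U+Lv+Lv'$ whose dead triples are all inside $U$.*

*Proof.* For item 1, suppose $\alpha+\beta\mu+\delta(\nu+\nu^2\mu)=0$ with coefficients in $L$. As $\mu\notin M$, we get $\alpha+\delta\nu=0=\beta+\delta\nu^2$, so all coefficients vanish.

For item 2, assume $v\notin U$ and compare the coefficients of $v$ in $b=\nu e+\nu^2a$. They all vanish, by the choice of $\nu$.

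For item 3, use Lemma 3, transporting $\ell,\ell'$ and all labels of triples and quadruples. By (2) being dead is preserved, hence so are being good and being admissible. ∎

In item 3 the new elements of $g(V)$ may receive any labels $\mu\ne*$. The level-$i$ labels of new elements, triples and quadruples not inside $g(V)$ are unconstrained.

**Lemma 5 (Quantifiers).** *Let $\psi$ have stage $r$, where $s\le r\le s+4$. The following formulae have stage $r+1$:*

1. *$\exists v.\psi$ and $\forall v.\psi$;*
2. *$\exists v\exists v'.\psi$ and $\forall v\forall v'.\psi$, if $r\ne s+3$;*
3. *$\exists v\forall v'.\psi$ and $\forall v\exists v'.\psi$, if $r=s+3$.*

*Proof.* By duality and by taking inverses, it suffices to show that an $(r+1)$-isomorphism $f:U\to U'$ preserves the truth of the formulae beginning with $\exists$. We may assume that $U$ is spanned by the values of the free variables.

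For $r\ne s+3$, take witnesses $v,v'$. We extend $f$ to an $r$-isomorphism on $V=U+F_rv+F_rv'$.

*Case $r=s$.* Use Lemma 3(1).

*Case $r=s+1$.* Use Lemma 3(2) with the faithful choice.

*Case $r=s+2$.* Use the faithful choice again. We must check that being good is preserved for each $(t,x)$ not inside $U$. If $t$ is not inside $U$, this follows from (2). Otherwise $t$ and $f(t)$ agree on $\pi$ and on being dead. If they have options, these lie in $U\cup\{\mathsf N\}$ and $U'\cup\{\mathsf N\}$, so neither quadruple is good. If they have none, the chosen bit gives the right result.

*Case $r=s+4$.* Extend $f$ first to a $G$-linear injection of the $G$-span of $V$, and let $g$ be its restriction to $V$. Transport $\ell,\ell'$ and the labels of elements, triples and quadruples, with one exception. If $e\in V\setminus U$ is $i$-winning, give $g(e)$ a label $\mu\in G$ with $\mu e\notin V$. Such a label exists, necessarily outside $M$, because $Ge\cap V$ contains $Me$ and has dimension at most 2 over $M$. Being dead is then preserved, and Lemma 3 applies.

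Now let $r=s+3$, and let $v$ be a witness. By items 2 and 3 of Lemma 4, $f$ extends to an $r$-isomorphism $g$ on $U+Lv$. This completes item 1, which in turn gives item 3 when $v\in U$.

If $v\notin U$, then $w=g(v)$ lies outside the $F$-span $B$ of $U'$. Given any $w'$, consider a dead triple $(e,a,b)$ inside $V'=U'+Lw+Lw'$. If $e\notin B$, its three entries are $L$-independent modulo $B$ by Lemma 4(1), which is impossible. So the triple is inside $V'\cap B$. This space has dimension at most 1 modulo $U'$, and Lemma 4(2) puts the triple inside $U'$. Hence $g^{-1}$ extends to an $r$-isomorphism on $V'$, and $\psi$ holds at $(w,w')$. ∎

## 5. No Room for a Sentinel

By Lemma 5, five quantifiers raise the stage by at most five. We now show that a single chain of them, starting from stage $s+1$, achieves at most four.

**Lemma 6 (A wasted quantifier).** *Let $\theta=Q_1v_1.\theta_1$, where each $Q_j$ is $\exists$ or $\forall$ and*

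$$\theta_j=\alpha_j\lor(\beta_j\land Q_{j+1}v_{j+1}.\theta_{j+1})\qquad(1\le j\le4).$$

*Suppose that $\alpha_1,\beta_1$ have stage $s+3$, that $\alpha_2,\beta_2$ have stage $s+2$, and that $\alpha_3,\beta_3,\alpha_4,\beta_4,\theta_5$ have stage $s+1$. Then $\theta$ has stage $s+5$.*

*Proof.* By Lemma 5, $\theta_j$ has stage $s+6-j$. We can move $Q_{j+1}v_{j+1}$ next to $Q_jv_j$, leaving a matrix of stage $s+5-j$. If $Q_j=Q_{j+1}$ for some $j\in\{1,3,4\}$, or if $Q_2\ne Q_3$, Lemma 5 then saves a stage and we are done.

The negation of $\theta$ can be written in the same form as $\theta$. We may therefore assume that the quantifiers are $\exists\forall\forall\exists\forall$. Write $\theta_3$ as $\exists x\forall y.\chi$, with $\chi$ of stage $s+1$.

Suppose that an $(s+5)$-isomorphism $f:U\to U'$ maps $\bar z$ to $\bar z'$, with $\theta(\bar z)$ true and $\theta(\bar z')$ false. Take $U$ to be the $G$-span of $\bar z$, and let $v$ be a witness for $\theta(\bar z)$. Since $\theta_1$ has stage $s+5$, we have $v\notin U$.

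**Step 1: answering the first quantifier.** By Lemma 4, $f$ extends to an $(s+3)$-isomorphism from $U+Lv$ onto $T=U'+Lw$. Here $w$, the image of $v$, is planted over the $F$-span $B$ of $U'$. Let $f_1$ be the inverse of this extension, let $C=B+Fw$, and let $Z_1$ be the $K$-span of $\bar z',w$.

Each $e\in T\setminus U'$ begins a dead triple $t_e$, which is not inside $T$. We use the freedom left by Lemma 4 as follows.

- (B1) All new elements outside $T$ are $i$-winning. Distinct $e,e'\in Z_1\setminus U'$ satisfy $\mu(e')\notin M+M\mu(e)$.
- (B2) New triples and quadruples not inside $T$ have default labels, except as stated in (B3).
- (B3) For $e\in Z_1\setminus U'$, we put $A(t_e)=\ell'(C)$. The quadruples $(t_e,x)$, for these $e$ and all $x\in C\cup\{\mathsf N\}$, receive keys which are $K$-independent modulo the span of $\ell(C)$ and of all other keys of quadruples inside $C$.

Condition (B1) can be met because $|Z_1|\le|K|^{p+1}$, while $G/M$ has more than $|M|^{m-2}$ lines. Condition (B3) can be met by the choice of $\dim H$.

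**Step 2: isolating one dead triple.** The formulae $\alpha_1,\beta_1$ have the same values at $(\bar z,v)$ and $(\bar z',w)$. Put $\xi=\alpha_2\lor(\beta_2\land\theta_3)$, which has stage $s+3$. Then $\forall v_2\forall v_3.\xi$ is true at $(\bar z,v)$, while $\xi$ is false at some $\bar w=(\bar z',w,w_2,w_3)$.

By Lemma 4(3), some dead triple is inside $T+Lw_2+Lw_3$ but not inside $T$. Let $(e,a,b)$ be any such triple. A non-trivial $L$-combination of its entries lies in $T$, so Lemma 4(1) gives $e\in U'+Gw$. We have $e\notin U'$, since $U'$ is a $G$-space. By (B1), $e\in T\setminus U'$. Comparing coefficients of $w$ shows that $a,b$ are $L$-independent modulo $T$. Therefore

$$T+Lw_2+Lw_3=T\oplus La\oplus Lb\subseteq U'+(M+M\mu(e))\,w.\tag{3}$$

Let $V=T+Jw_2+Jw_3\subseteq C$, and let $Z$ be the $K$-span of $\bar w$. Then $V\cap B=U'$ and $Z\cap T=Z_1$. A dead triple inside $Z$ but not inside $T$ is thus some $t_e$ with $e\in Z_1\setminus U'$. By (3) and (B1) there is at most one, which we call $t^*$. Until its existence is proved, clauses mentioning $t^*$ are to be ignored if it does not exist.

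**Step 3: replies.** Let $o\in V\cup\{\mathsf N\}$ or $o\in\Delta\setminus C$. We define a map $g_o$, called a *reply*, on $V+Ko$, where $K\mathsf N=\{0\}$. It will turn $o$ into the only witness for $t^*$.

Let $a,b$ be the last two entries of $t^*$, or $w_2,w_3$ if there is no $t^*$. Then $V=T\oplus Ja\oplus Jb$. Let $o_T$ be the $T$-component of $o$ if $o\in V$, and $0$ otherwise. Choose $\kappa\in L$ with $1,\kappa,\kappa^2$ independent over $J$, and adjoin one vector $a'$ to the $F$-span of $f_1(T)$. Extend $f_1$ to $V$, $J$-linearly, by

$$g_o(a)=a',\qquad g_o(b)=\kappa a'-f_1(o_T).$$

If $o\in\Delta\setminus C$, extend it further, $K$-linearly, by $g_o(o)=\kappa^2a'$.

The coefficient of $a'$ in the image vanishes only on $T$, so $g_o$ is an injection as required by Lemma 3. Moreover, $g_o(o)$ is $\mathsf N$ or an $L$-combination of $g_o(a)$ and $g_o(b)$. We make the faithful choice, except that $g_o(t^*)$ receives the option $g_o(o)$.

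As in the case $r=s+2$ of Lemma 5, being good is preserved, with the single exception that $(t^*,o)$ has a good image. This quadruple has no refuter in $V+Ko$, because $A(t^*)=\ell'(C)$. Hence $g_o$ is an $(s+1)$-isomorphism.

Since $t^*$ is not inside $T+Jw_2$, the restriction of $g_o$ to this space is an $(s+2)$-isomorphism. It therefore preserves $\alpha_2$ and $\beta_2$. As $\xi$ is true at $g_o(\bar w)$ and false at $\bar w$, we obtain:

$$\exists x\forall y.\chi\ \text{ is false at }\bar w\text{, and true at }g(\bar w)\text{ for every reply }g.\tag{4}$$

**Step 4: comparisons and codes.** Given $x\in\Delta$, put $Y=Z+Kx$. Call the quadruples $(t^*,o)$ with $o\in Y\setminus Z$ *special*. We say that $x$ is *separated* if the special quadruples have keys which are $K$-independent modulo the span of $\ell(Y)$ and of the keys of all other quadruples inside $Y$. By (B3), every $x\in V$ is separated.

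A *comparison* for a separated $x$ is an $(s+1)$-isomorphism $h$ on $Y$ such that:

- $h$ preserves $\ell,\ell',A$, and preserves $\eta$ on non-special quadruples;
- $h$ preserves being good, except that at most one quadruple $(t^*,o)$ may have a good image.

If there is such a quadruple, we say that $h$ *selects* $o$. A *code* of $h$ is an $x'\in Y$ such that $\forall y.\chi(h(\bar w),h(x'),y)$ holds.

*Claim 1. If $x'$ is a code of $h$ and $\chi(\bar w,x',y)$ is false, then $h$ selects some $o$, and $(t^*,o)$ has a refuter in $(Y+Ky)\setminus Y$.*

Suppose not. We extend $h$ to an $(s+1)$-isomorphism on $Y+Ky$, which contradicts the definition of a code. If $y\in Y$ there is nothing to do. Otherwise we use Lemma 3 with the default choice, transporting $\ell'$.

Let $(u,y')$ be blocked and inside $Y+Ky$, but not inside $Y$. The image of $u$ is not good: by our supposition if $u$ is inside $Y$, and by the default choice otherwise. The condition on $\ell'$ also holds, since each set $A(t)$ is preserved or replaced by $\emptyset$. New quadruples have no keys. So it only remains to choose $\ell$ to meet the key condition when $u$ is inside $Y$ and $y'\notin Y$.

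If no special quadruple has a refuter in $(Y+Ky)\setminus Y$, we transport $\ell$. Otherwise let $y_0$ be such a refuter, of a special quadruple $u_0$. We extend $\ell$ so that it sends the image of $y_0$ to the key of $h(u_0)$, if there is one.

To check this, write $y'=\lambda y_0+y_1$ with $0\ne\lambda\in K$ and $y_1\in Y$. If $u$ has no key, it is not special, and neither has $h(u)$ a key. If it has one, then $\eta(u)=\lambda\eta(u_0)+\ell(y_1)$. Separation forces $u=u_0$, $\lambda=1$ and $\ell(y_1)=0$, so the key condition holds for the image. This proves the claim.

*Claim 2. Suppose that two comparisons for $x$ select distinct $o$ and $o'$, where $Y=Z$ or $o'\in Y\setminus Z$. Then they have no common code.*

For a common code $x'$, (4) supplies a $y$ with $\chi(\bar w,x',y)$ false. By Claim 1, both $(t^*,o)$ and $(t^*,o')$ have refuters in $(Y+Ky)\setminus Y$. Hence $\eta(t^*,o')\in\ell(Y)+K\eta(t^*,o)$. This contradicts (B3) if $Y=Z$, and separation otherwise.

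*Claim 3. Let $g$ be a reply, and let $x_0$ satisfy $\forall y.\chi(g(\bar w),x_0,y)$. There are a separated $x\in V\cup(\Delta\setminus C)$ and a comparison $h$ for $x$ which agrees with $g$ on $Z$ and has $h(x)=x_0$. Consequently $t^*$ exists, and the option of $g(t^*)$ lies in $(g(Z)+Kx_0)\cup\{\mathsf N\}$.*

If $x_0\in g(V)$, take $x=g^{-1}(x_0)$ and restrict $g$ to $Y$.

Otherwise plant $x$ over $C$, and copy $g(Z)+Kx_0$ onto $Y$, extending $g^{-1}$ on $g(Z)$ by $x_0\mapsto x$. Let $h$ be the inverse of this copy. We make the faithful choice, except that the special quadruples receive fresh independent keys, so that $x$ is separated.

For a special $u$, the quadruple $h(u)$ has no refuter in $g(Z)+Kx_0$, because $A(g(t^*))\supseteq\ell'(g(Z))$. The changed keys therefore do no harm: the copy maps blocked quintuples to admissible ones, and $h$ is an $(s+1)$-isomorphism.

It remains to show that if $(t,x')$ is inside $Y$ but not inside $Z$, with $t\ne t^*$ and $h(t,x')$ good, then $(t,x')$ is good. Its bit is 1, so we need $t$ to be alive with $\pi(t)=*$.

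- If $t$ is not inside $Z$, this follows from (2) and the faithful choice.
- If $t$ is inside $Z$ but not inside $T$, it follows from (B2) and the uniqueness of $t^*$.
- If $t$ is inside $T$, it agrees with $h(t)$ on $\pi$ and on being alive. An option of $h(t)$ would lie in $g(T)\cup\{\mathsf N\}$, whereas $h(x')$ is a vector outside $g(V)$. So $\pi(t)=*$.

Thus $h$ is a comparison. In both cases it has the code $x$, so by (4) and Claim 1 it selects some $o\in Y\cup\{\mathsf N\}$. Then $h(o)$ is the option of $g(t^*)$, which proves the claim.

**Step 5: counting.** For each $o\in Z\cup\{\mathsf N\}$, apply (4) and Claim 3 to $g_o$. We obtain a separated $x_o$ and a comparison for it, which selects $o$ and has the code $x_o$. There are $|Z|+1$ values of $o$, so by Claim 2 the $x_o$ cannot all lie in $Z$. Fix $o$ with $x=x_o\notin Z$, and put $Y=Z+Kx$.

For each $o'\in Y\setminus Z$, the reply $g_{o'}$ restricts to a comparison for $x$ which selects $o'$. Let $x_0$ be a witness for this reply in (4). Claim 3 gives $g_{o'}(o')\in g_{o'}(Z)+Kx_0$, hence $x_0\in g_{o'}(Y\setminus Z)$. So this comparison has a code in $Y\setminus Z$.

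Together with the comparison selecting $o$, we have $|Y\setminus Z|+1$ comparisons for $x$. They select distinct values, and each has a code in $Y\setminus Z$. Two of them share a code, contrary to Claim 2. ∎

## 6. Size and Rank of the Translations

The trade-off consists of the following two propositions. Recall that $\gamma^2=\gamma+1$.

**Proposition 1.** *For every $q\ge5n$, $W_n$ has a safe-range translation of rank at most $q$ and size $O(n+\gamma^{6n-q})$.*

**Proposition 2.** *If a translation of $W_n$ has rank at most $q$, then $q\ge5n$, and it contains at least $\max(5n,\gamma^{6n-q-1})$ quantifiers.*

Together they give the main result.

**Theorem 3 (Size and rank without a null element).** *Let $n\ge1$. In $\mathcal{FOL}^{\varepsilon}$, the expression $W_n$ has no translation of rank below $5n$. For every $q\ge5n$, the minimum size of a translation of rank at most $q$ is*

$$\Theta\big(n+\gamma^{\,6n-q}\big),$$

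*with absolute implied constants. The same holds if translations are required to be safe-range or domain independent.*

In particular, translations of polynomial size need rank $6n-O(\log n)$, and translations of size $2^{o(n)}$ need rank $6n-o(n)$.

### 6.1. Building the Translations

*Proof (Proposition 1).* We write $\forall^D$ and $\exists^D$ for quantifiers relativised to $D$, and $E[x]$ for $E(\mathtt i,e,a,b,x,y,c)$. If $\psi$ and $\psi'$ both define $W_{i-1}$, then by (1) each of the following defines $W_i$:

$$
\begin{aligned}
\mathrm{Flag}_i(\psi)={}&D(e)\land\forall^Da\,\forall^Db\ \exists z.\Big((z=\mathtt 0\lor z=\mathtt 1)\land{}\\
&\quad\exists^Dx\,\forall^Dy\,\exists c.\big(((z=\mathtt 0\land E[x])\lor(z=\mathtt 1\land E[\mathsf N]))\land\psi(c)\big)\Big),\\[1ex]
\mathrm{Split}_i(\psi,\psi')={}&D(e)\land\forall^Da\,\forall^Db.\Big(\big(\exists^Dx\,\forall^Dy\,\exists c.\,E[x]\land\psi(c)\big)\lor{}\\
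&\quad\big(\forall^Dy\,\exists c.\,E[\mathsf N]\land\psi'(c)\big)\Big).
\end{aligned}
$$

Every variable is range restricted by an atom or by equalities with constants. A flag places $\psi$ under six quantifiers. A split places $\psi$ under five and $\psi'$ under only four.

Let $\psi_{0,0}=\psi_{0,-1}=P(e)$. For $i\ge1$, let

$$\psi_{i,k}=\mathrm{Flag}_i(\psi_{i-1,k})\quad(0\le k<i),\qquad\psi_{i,i}=\mathrm{Split}_i(\psi_{i-1,i-1},\psi_{i-1,i-2}).$$

By induction, $\psi_{i,k}$ has rank at most $6i-k$. The sizes satisfy

$$|\psi_{k,k}|\le|\psi_{k-1,k-1}|+|\psi_{k-2,k-2}|+O(1)\qquad(k\ge2).$$

Hence $|\psi_{k,k}|=O(\gamma^k)$ and $|\psi_{n,k}|=O(n+\gamma^k)$. Take $\psi_{n,k}(\mathtt 0)$ with $k=\max(0,6n-q)$. ∎

### 6.2. Bounding the Translations from Below

Call a formula of Section 4 *$i$-hard* if it does not have stage $5i$. At level $i$, a *seed* is an occurrence of an $(i-1)$-hard subformula with no $(i-1)$-hard proper subformula. Seeds begin with a quantifier and are pairwise disjoint. The *depth* of a seed is the number of quantifiers strictly above it. Structural induction with Lemma 5(1) shows that, for $0\le d\le5$,

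$$\text{a formula whose seeds all have depth below } d\text{ has stage } s+d.\tag{5}$$

**Lemma 7.** *For $0\le i<n$, an $i$-hard formula of rank at most $q$ has at least $\gamma^{6i+1-q}$ quantifiers.*

*Proof.* A 0-hard formula contains a quantifier, so $q\ge1$ and the bound holds. For $i\ge1$, pass to a minimal $i$-hard subformula $\theta$. It begins with a quantifier.

A seed of depth $d$ in $\theta$ has rank at most $q-d$. By induction it contains at least $\gamma^{6i-5-q+d}$ quantifiers. By (5), some seed has depth at least 5.

If some seed has depth at least 6, it alone gives the bound. If one seed has depth 5 and another has depth at least 4, they contain together at least

$$\gamma^{6i-q}+\gamma^{6i-q-1}=\gamma^{6i+1-q}$$

quantifiers.

In the remaining case, one seed has depth 5 and all others have depth at most 3. Let $Q_1v_1,\dots,Q_5v_5$ be the quantifiers above the deep seed, with scopes $\theta_1,\dots,\theta_5$. For $j\le4$, the subformula $Q_{j+1}v_{j+1}.\theta_{j+1}$ is one operand of a Boolean combination forming $\theta_j$. After pushing negations down the chain, which changes no stages, it occurs positively.

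Replacing this occurrence by false and by true gives formulae $\alpha_j$ and $\beta_j$ such that

$$\theta_j\equiv\alpha_j\lor(\beta_j\land Q_{j+1}v_{j+1}.\theta_{j+1}).$$

The seeds in the other operands have depth at most $3-j$ there. By (5), $\alpha_j$ and $\beta_j$ have stage $s+4-j$, and $\theta_5$ has stage $s+1$. Lemma 6 now gives $\theta$ stage $5i$, a contradiction. ∎

*Proof (Proposition 2).* Given a translation, we rewrite its atoms for the instances of Section 3:

- atoms with $\mathsf N$ outside the fifth column of $E$ become false;
- the remaining $D$-atoms become true;
- $E(\tau_0,\bar\tau)$ becomes $\bigvee_i(\tau_0=\mathtt i\land E_i(\bar\tau))$.

We then regard all its constants, together with $\mathtt 0,\dots,\mathtt n$, as free variables, and rename bound variables apart. The resulting formula $\theta$ has the same rank and the same number of quantifiers. Let $p$ count all these variables, and build $\Delta$ for this $p$.

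Any assignment of distinct values to the free variables gives, after renaming elements, a finite instance in which constants denote themselves. By Lemma 2, $\theta$ holds under such an assignment exactly when the value of $\mathtt 0$ is $n$-winning.

Choose distinct values for the other free variables, and let $U$ be their $F$-span. Plant an $n$-winning element $v\notin U$ as the value of $\mathtt 0$. At level $n$, the case $r=s+4$ in the proof of Lemma 5 extends the identity on $U$ to a $(5n-1)$-isomorphism. It sends $v$ to an element outside $U$ which is not $n$-winning. So $\theta$ does not have stage $5n-1$.

By Lemma 5(1), the rank of $\theta$ is at least $5n$. By (5) at level $n$, it has a seed of depth at least 4. This seed is $(n-1)$-hard and has rank at most $q-4$. By Lemma 7 it contains at least

$$\gamma^{6(n-1)+1-(q-4)}=\gamma^{6n-q-1}$$

quantifiers. ∎

## 7. Discussion and Further Work

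We have determined, up to a constant factor and for every rank, the size of the best translation of $W_n$ into the calculus of Franconi and Tessaris. For these queries, exponential growth can be avoided only by spending almost one additional quantifier for each projection of the nullable column. Even at the minimum rank it does not pay to split everywhere: that gives size $\Theta(2^n)$, whereas the optimum is $\Theta(\gamma^n)$.

The lower bound depends on the absence of a spare value. If the domain is promised to contain an element outside $D$, one outer quantifier can choose it as a sentinel, giving size $O(n)$ and rank $5n+1$. Domain independence forbids such a promise. The bound also concerns formulae as trees, since named views would let the two branches of a split share their subformula.

Two questions remain open. Over a fixed schema, attaching a flag to every variable removes the null element from any formula with linear growth in size, while at most doubling the rank. Theorem 3 shows that a factor of $6/5-o(1)$ can be necessary for subexponential size, and we do not know the exact worst-case factor. We also do not know whether the trade-off survives when the calculus has a built-in linear order, which our partial isomorphisms do not preserve.
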